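# Nonlinear elliptic boundary control – affine rigidity of the set of admissible states

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when two elliptic boundary control systems have affinely homeomorphic sets of admissible states. The domains are smooth and bounded with connected boundary, and the control is assumed to influence the flux at every attainable boundary value. For linear boundary laws all state sets are affinely homeomorphic. Suppose instead that, at each boundary point, the range of admissible fluxes depends nonlinearly on the values attained there. Then every affine homeomorphism acts on the boundary by weighted composition. For operators $-\Delta+q$ with bounded, uniformly positive $q$, its linear part is a multiple of the Kelvin transform of a conformal map between the domains. Under these assumptions the domain and $q$ are determined by the set of restrictions of the states to an arbitrarily small ball, without knowledge of the controls, the source term or the boundary law.

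**Keywords:** boundary control, admissible states, Banach–Stone theorem, inverse problems with unknown inputs

## 1. Introduction

Eppler and Unger (1997) study the equation $Aw=f$ with the boundary condition $\partial_{\nu_A}w=b(w,u)$ and controls $a\le u\le d$. They prove that the set $\mathcal W^{ad}$ of all states is compact in $C(\overline\Omega)$, although it need not be convex. In passing from the control system to this set one forgets which control produced which state. We ask how much else is lost, and we go one step further by keeping only the affine and topological structure of the set.

For a linear boundary law everything is lost, since $\mathcal W^{ad}$ is then a copy of the unit ball of $L_\infty(0,1)$. We show that the situation is the opposite if the law is nonlinear at every boundary point, in the sense of condition (N) below. The affine type of $\mathcal W^{ad}$ then determines the boundary, the Dirichlet-to-Neumann map and the ranges $b(t,[a,d])$ at attainable values $t$, up to an explicit change of variables (Theorem 4.2). For $A=-\Delta+q$ it determines $(\Omega,q)$ up to a conformal map (Theorem 5.1). We work on smooth bounded domains with connected boundary and assume that these ranges do not shrink to points.

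Restriction to an open subset preserves the affine type, and so two uniqueness theorems follow for $-\Delta+q$ under (N). The set of all possible readings in a small ball determines $\Omega$ and $q$ (Theorem 5.2). For $n\ge3$, even the mutual $L_2$ distances of these readings determine $\Omega$, $q$ and the position of the ball up to a similarity (Theorem 5.3).

The closest earlier results concern the Calderón problem. For full data we refer to Sylvester and Uhlmann (1987) and Astala, Lassas and Päivärinta (2005). Data on an arbitrary boundary patch are treated in the plane by Imanuvilov, Uhlmann and Yamamoto (2010), and for $n\ge3$ and smooth coefficients in the preprints of OpenAI (2026) and Cârstea (2026). That nonlinearity helps with partial data and unknown boundaries is known from Krupchyk and Uhlmann (2020) and Lassas, Liimatainen, Lin and Salo (2021), who differentiate the output repeatedly with respect to the input. All these works use pairs of inputs and outputs, and in the local results the input vanishes off the accessible patch. Here no input is known, the controls act on the whole of an unknown boundary, and $b$ is unknown and merely Lipschitz. Unknown inputs also occur in passive imaging for the wave equation, where Helin, Lassas, Oksanen and Saksala (2018) use white noise statistics. We make no statistical assumption.

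The main step is to compute the oscillation of discontinuous linear functionals on $\mathcal W^{ad}$. This makes available the extreme point argument of Arens and Kelley (1947) for the Banach–Stone theorem. A result in a related spirit, for order isomorphisms that intertwine heat semigroups, is due to Arendt (2002). The later passage from boundary data to a Möbius map is an idea of Lionheart (1998), and it relies on boundary determination as in Kohn and Vogelius (1984) and Lee and Uhlmann (1989). We prove the version needed here, in which the boundaries are identified only by a homeomorphism and an unknown Robin term is present.

## 2. Preliminaries

A *system* is a problem

$$Aw=f\ \text{ in }\Omega,\qquad \partial w=b(w,u)\ \text{ on }\Gamma,\qquad u\in L_\infty(\Gamma),\quad a\le u\le d, \tag{1}$$

where $\partial$ is the outer conormal derivative. The following assumptions hold throughout.

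**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with connected $C^\infty$ boundary $\Gamma$.

**(A2)** $Aw=-\operatorname{div}(\mathbf a\nabla w)+qw$, where $\mathbf a$ is symmetric, Lipschitz and uniformly positive definite, $q\in L_\infty(\Omega)$ and $\operatorname{ess\,inf}q>0$. Further, $f\in L_p(\Omega)$ with $p>n/2$.

**(A3)** $b:\mathbb R^2\to\mathbb R$ is Lipschitz, and nonincreasing in its first variable.

By Eppler and Unger (1997, Theorem 3.1 and Lemma 4.1), each control has a unique state in $H^1(\Omega)\cap C(\overline\Omega)$, and the states form a compact set $\mathcal W^{ad}\subset C(\overline\Omega)$. Their fluxes $\partial w$ form a bounded set $\mathcal B^{ad}\subset L_\infty(\Gamma)$. We write

$$M(t)=b(t,[a,d])=[m(t)-D(t),\,m(t)+D(t)],\qquad I(x)=\{w(x):w\in\mathcal W^{ad}\}.$$

The functions $m\pm D$ are Lipschitz and nonincreasing, and $D$ is bounded. Our last standing assumption is

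**(A4)** $D>0$ on $I(x)$ for every $x\in\Gamma$.

We call the system *linear at* $x\in\Gamma$ if $D$ is constant and $m$ is affine on $I(x)$. Where stated, we also assume

**(N)** There is no point of $\Gamma$ at which the system is linear.

We shall see that $I(x)$ is a nondegenerate interval. So (N) holds if there is no such interval on which $D$ is constant and $m$ is affine. Examples are the heat transfer law $u(1-w)$ and the radiation law $u^4-|w|^3w$, with $a>0$ and truncated for large arguments.

For $h\in L_\infty(\Gamma)$ let $Nh$ solve $Av=0$, $\partial v=h$, and put $X=N(L_\infty(\Gamma))$. The solution of $Aw=f$, $\partial w=g$ is $w_g=w_0+Ng$. The operator $N$ is bounded into a Hölder space (Eppler and Unger, 1997, Lemma 3.1), so it takes weak* convergent sequences to uniformly convergent ones. By $W^{2,p}$ regularity, every smooth function on $\Gamma$ is the trace of some $v\in X$ with continuous flux. In particular, evaluations at distinct points of $\Gamma$ are linearly independent on $X$.

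Elements of $X$ with positive trace are positive in $\overline\Omega$. If $e\in X$ has no zeros and $v\in X$, then the weak formulation shows that $z=v/e$ solves $\operatorname{div}(e^2\mathbf a\nabla z)=0$ with flux $e\,\partial v-v\,\partial e$. Thus the Dirichlet-to-Neumann form of the conductivity $e^2\mathbf a$ is

$$Q_e(z|_\Gamma):=\int_\Omega e^2\mathbf a\nabla z\cdot\nabla z\,dx=\int_\Gamma z\,(e\,\partial v-v\,\partial e)\,dS. \tag{2}$$

We also need the dual of $L_\infty(\Gamma)$. A functional $\mu$ is *singular* if there are sets $E$ of arbitrarily small measure with $\mu(h)=\mu(1_Eh)$ for all $h$. Every $\mu$ splits uniquely as $\mu_a+\mu_s$ with $\mu_a\in L_1(\Gamma)$ and $\mu_s$ singular (Yosida and Hewitt, 1952).

Let $\widehat\Gamma$ be the compact space of *characters*, that is, nonzero multiplicative functionals. Then $L_\infty(\Gamma)=C(\widehat\Gamma)$, and functionals are measures on $\widehat\Gamma$. Characters are singular, as one sees by cutting $\Gamma$ into finitely many small pieces. Each character $\xi$ *lies over* a point $x\in\Gamma$, in the sense that $\xi(\varphi)=\varphi(x)$ for continuous $\varphi$. Every point has a character over it.

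## 3. The set of admissible states

We call $g\in L_\infty(\Gamma)$ *strict* if $|g-m(w_g)|\le D(w_g)-\varepsilon$ a.e. for some $\varepsilon>0$.

**LEMMA 3.1** *We have $\mathcal B^{ad}=\{g:|g-m(w_g)|\le D(w_g)\text{ a.e.}\}$, and $g\mapsto w_g$ is a homeomorphism from $\mathcal B^{ad}$, with the weak\* topology, onto $\mathcal W^{ad}$. The strict elements form a norm open set which is weak\* connected and weak\* dense in $\mathcal B^{ad}$.*

**Proof:** The description follows from Filippov's selection lemma, as in Eppler and Unger (1997). It shows that the bounded set $\mathcal B^{ad}$ is weak* closed, hence compact and metrizable. The continuous bijection $g\mapsto w_g$ is therefore a homeomorphism.

For measurable $\theta$ with $|\theta|\le1$, let $g_\theta$ be the flux of the solution of $Aw=f$, $\partial w=m(w)+\theta D(w)$. This is again a problem of type (1). The map $\theta\mapsto g_\theta$ is onto $\mathcal B^{ad}$. By compactness and uniqueness of solutions it is continuous from the norm topology to the weak* topology. By (A4), $g_\theta$ is strict exactly if $\|\theta\|_\infty<1$. This gives connectedness and density. Openness follows from the boundedness of $N$. □

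Consequently the affine hull of $\mathcal W^{ad}$ is $w_0+X$. Moreover, the values $w_g(x)$ with $g$ strict fill an open interval whose closure is $I(x)$.

The next lemma recovers $m$ and $D$ from the affine and topological structure.

**LEMMA 3.2** *Let $\mu\in L_\infty(\Gamma)^*$ and $g\in\mathcal B^{ad}$. The upper and lower limits of $\mu(g')$, as $g'\to g$ weak\* in $\mathcal B^{ad}$, are*

$$\mu_a(g)+\mu_s\big(m(w_g)\big)\pm|\mu_s|\big(D(w_g)\big). \tag{3}$$

**Proof:** It suffices to treat the upper limit. Let $R(g)$ be (3) with the plus sign. Then $R$ is weak* continuous on $\mathcal B^{ad}$, and $\mu\le R$ there by Lemma 3.1. So the upper limit is at most $R(g)$. Since the upper limit is upper semicontinuous in $g$, we need the reverse inequality only for strict $g$.

Fix $\theta$ with $\|\theta\|_\infty<1$, and choose sets $E_k$ carrying $\mu_s$ whose measures tend to zero. Put

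$$g_k=m(w_g)+\theta D(w_g)\ \text{ on }E_k,\qquad g_k=g\ \text{ elsewhere}.$$

Then $g_k\to g$ weak*, so $w_{g_k}\to w_g$ uniformly. Also $|g_k-m(w_g)|\le D(w_g)-\varepsilon$ with $\varepsilon>0$ independent of $k$. Hence $g_k\in\mathcal B^{ad}$ for large $k$, and

$$\mu(g_k)\to\mu_a(g)+\mu_s(m(w_g))+\mu_s(\theta D(w_g)).$$

The supremum of the right side over $\theta$ is $R(g)$. □

## 4. Affine equivalence of state sets

From now on we consider two systems in $\mathbb R^n$, marked by the indices 1 and 2. All their data may differ.

**DEFINITION 4.1** *An equivalence is an affine bijection $T$ between the affine hulls of the two state sets which maps $\mathcal W_1^{ad}$ homeomorphically onto $\mathcal W_2^{ad}$.*

We denote its linear part by $L:X_1\to X_2$. On fluxes, $T$ acts by $g\mapsto Sg+g_*$, where $N_2S=LN_1$. Both $S$ and $S^{-1}$ are bounded, because the sets $\mathcal B_j^{ad}$ are bounded and have interior points.

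**LEMMA 4.1** *For every equivalence, $S$ is weak\* continuous, and there is a bijection $\xi\mapsto\xi'$ from $\widehat\Gamma_2$ onto $\widehat\Gamma_1$ such that*

$$S^*\xi=\rho_\xi\,\xi'+k_\xi,\qquad \rho_\xi\ne0,\quad k_\xi\in L_1(\Gamma_1).$$

*If $\xi$ lies over $y$ and $\xi'$ over $x$, then all $w=w_g\in\mathcal W_1^{ad}$ satisfy*

$$D_2(Tw(y))=|\rho_\xi|\,D_1(w(x)), \tag{4}$$

$$m_2(Tw(y))=\rho_\xi\,m_1(w(x))+k_\xi(g)+\xi(g_*). \tag{5}$$

**Proof:** We have $\mu(Sg+g_*)=(S^*\mu)(g)+\mu(g_*)$, and homeomorphisms preserve upper and lower limits. Apply Lemma 3.2 to both sides and subtract the lower from the upper limits. This gives

$$|\mu_s|\big(D_2(Tw)\big)=|(S^*\mu)_s|\big(D_1(w)\big). \tag{6}$$

In particular $S^*$ maps $L_1(\Gamma_2)$ onto $L_1(\Gamma_1)$, so $S$ is weak* continuous.

Fix $w$. Give the spaces of singular functionals on $\Gamma_2$ and $\Gamma_1$ the norms $|\mu|(D_2(Tw))$ and $|\mu|(D_1(w))$. By (6), $\mu\mapsto(S^*\mu)_s$ is a linear isometry between them. It is onto, because $S^*$ is onto and preserves $L_1$.

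Viewed as a space of measures on $\widehat\Gamma_j$, each of these spaces contains all point masses and is closed under restriction to Borel sets. The extreme points of its unit ball are therefore exactly the normalized point masses and their negatives. The isometry maps extreme points bijectively to extreme points, which gives $\xi\mapsto\xi'$. For $\mu=\xi$, (6) becomes (4), and the mean of the upper and lower limits gives (5). □

We first dispose of linear laws.

**THEOREM 4.1** *Let the second system be linear at every boundary point. Then an equivalence exists if and only if the first system is linear at every boundary point.*

**Proof:** Let $T$ be an equivalence and $x\in\Gamma_1$. By (4) and (5), $D_1(w_g(x))$ is constant and $m_1(w_g(x))$ is affine in $g$. Varying $g$ near strict elements shows that the first system is linear at $x$.

Conversely, consider a system that is linear at every point. If $g$ is strict, there is an $\varepsilon>0$ with $I(x)\supset[w_g(x)-\varepsilon,w_g(x)+\varepsilon]$ for all $x$. Since $\Gamma$ is connected, $D(t)=D_0$ and $m(t)=\alpha-\beta t$ hold on all $I(x)$ with the same constants, and $\beta\ge0$. By the proof of Lemma 3.1, the affine bijection $w\mapsto(\partial w+\beta w-\alpha)/D_0$ maps $\mathcal W^{ad}$ homeomorphically onto the weak* unit ball of $L_\infty(\Gamma)$. Finally, $\Gamma$ with normalized surface measure is isomorphic to $(0,1)$ as a measure space. □

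**THEOREM 4.2** *Let the first system satisfy (N), and let $T$ be an equivalence. Then there are a homeomorphism $\Phi:\Gamma_2\to\Gamma_1$, a constant $c>0$ and functions $\lambda,\rho,\kappa,\zeta,\eta\in C(\Gamma_2)$ with $\lambda\rho>0$ such that the following holds.*

*(i) For all $w$ in the affine hull of $\mathcal W_1^{ad}$,*

$$Tw=\lambda\,w\circ\Phi+\zeta,\qquad \partial(Tw)=\rho\,(\partial w)\circ\Phi+\kappa\,w\circ\Phi+\eta\qquad\text{on }\Gamma_2.$$

*(ii) $\Phi$ maps the measure $\lambda\rho\,dS$ to $c\,dS$.*

*(iii) For $y\in\Gamma_2$ and $t\in I_1(\Phi(y))$,*

$$M_2(\lambda(y)t+\zeta(y))=\rho(y)M_1(t)+\kappa(y)t+\eta(y).$$

*(iv) If $e_1\in X_1$ has trace $1$ and $e_2=Le_1$, then $Q_{e_2}(\varphi\circ\Phi)=c\,Q_{e_1}(\varphi)$ for all $\varphi\in C^\infty(\Gamma_1)$.*

**Proof:** Take $\xi,\xi',y,x$ as in Lemma 4.1, and consider the nonzero functionals

$$\ell_1(h)=(N_1h)(x),\qquad \ell_2(h)=(N_2Sh)(y).$$

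Suppose that they are independent, and choose $h$ with $\ell_1(h)=1$ and $\ell_2(h)=0$. For strict $g$ and small $t$, insert $g+th$ into (4) and (5). The left sides do not change, while $w(x)$ increases by $t$. So $D_1$ is constant and $m_1$ is affine near $w_g(x)$. As these values fill an open interval with closure $I_1(x)$, the system is linear at $x$. This contradicts (N).

Hence $\ell_2=\lambda\ell_1$ with $\lambda\ne0$. Point evaluations are independent on $X_1$, so $x=\Phi(y)$ and $\lambda=\lambda(y)$ depend only on $y$, and

$$Lv=\lambda\,v\circ\Phi\quad\text{on }\Gamma_2,\qquad v\in X_1.$$

The map $\Phi$ is onto because $\xi\mapsto\xi'$ is onto. It is injective because point evaluations are independent on $X_2$. The function $\lambda$ is the trace of $e_2$, so it is continuous and of one sign, and $e_2$ has no zeros. Taking $v$ with arbitrary smooth trace shows that $\Phi$ is continuous, hence a homeomorphism. This proves the first formula of (i).

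Inserting $g+th$ with $\ell_1(h)=0$ into (5) gives $k_\xi(h)=0$. Thus $k_\xi=\kappa_\xi\ell_1$ for some number $\kappa_\xi$, and

$$\xi(Sh)=\rho_\xi\,h(x)+\kappa_\xi\,(N_1h)(x),\qquad h\in C(\Gamma_1). \tag{7}$$

Put $h_1=\partial e_1$ and $Gh=h-h_1N_1h$. The operator $G$ is Fredholm of index zero on $C(\Gamma_1)$. By (2) its kernel is $\mathbb Rh_1$, and by Green's formula every $Gh$ has mean zero. Its range therefore consists of all continuous functions of mean zero. With $v=N_1h$, (7) gives

$$\xi\big(Sh-(v\circ\Phi)Sh_1\big)=\rho_\xi\,(Gh)(\Phi(y)).$$

We can make $Gh$ nonzero at any given point, so $\rho_\xi$ is continuous in $\xi$. In other words, $\rho_\xi=\xi(\rho)$ for an invertible $\rho\in L_\infty(\Gamma_2)$. After multiplication by $\lambda$ the last identity reads

$$e_2\,\partial(Lv)-Lv\,\partial e_2=\lambda\rho\,(Gh)\circ\Phi. \tag{8}$$

The left side has integral zero. Hence the image of $\lambda\rho\,dS$ under $\Phi$ annihilates all continuous functions of mean zero, and so equals $c\,dS$ for some $c$. Since $\Phi$ is a homeomorphism, $c\ne0$ and $\lambda\rho/c>0$ a.e. Multiplying (8) by $v\circ\Phi$ and using (2), we obtain (iv). In particular $c>0$, and (ii) follows.

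Now $\rho$ has constant sign, so it is continuous by (4). Equation (5) takes the form

$$m_2(\lambda(y)t+\zeta(y))=\rho(y)m_1(t)+\kappa_\xi t+\eta_\xi,\qquad t\in I_1(x),$$

with $\eta_\xi=\xi(g_*)-\kappa_\xi w_0(x)$. Insert the values of two states $w$ and $w+\varepsilon e_1$. This shows that $\kappa_\xi$ and $\eta_\xi$ are continuous functions of $y$ alone. Together with (4) we get (iii). Finally, (7) gives the second formula of (i) when $\partial w$ is continuous. It extends to all bounded fluxes, because $S$ and, by (ii), composition with $\Phi$ are weak* continuous. □

**Remark 1:** Conversely, by Lemma 3.1, an affine map between the affine hulls with properties (i) and (iii) takes $\mathcal W_1^{ad}$ into $\mathcal W_2^{ad}$.

## 5. Determination of the domain and the operator

In this section $A_j=-\Delta+q_j$. The stretching factor of a conformal map $F$ is denoted by $|F'|$. We use three known results.

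**(R1)** For $n\ge3$, a bounded nonnegative potential on a smooth bounded domain is determined by its Dirichlet-to-Neumann map, and products of two $H^1$ solutions span a dense subspace of $L_1$ (Sylvester and Uhlmann, 1987; Nachman, Sylvester and Uhlmann, 1988).

**(R2)** Let two bounded, symmetric, uniformly positive definite conductivities on a bounded simply connected plane domain have the same Dirichlet-to-Neumann map. Then one is the push-forward $H_*\sigma=(DH\,\sigma\,DH^{\mathsf T}/|\det DH|)\circ H^{-1}$ of the other under a quasiconformal self-map $H$ that fixes the boundary pointwise (Astala, Lassas and Päivärinta, 2005, Theorem 1).

**(R3)** A bi-Lipschitz map between smooth Riemannian manifolds of dimension at least two, whose differential is conformal a.e., is a smooth diffeomorphism. See Liimatainen and Salo (2014), who also describe the earlier work of Lelong-Ferrand and others. For surfaces this is Weyl's lemma in isothermal coordinates.

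**THEOREM 5.1** *Let $A_j=-\Delta+q_j$, let the first system satisfy (N), and let $T$ be an equivalence. Then there are a constant $c_0\neq0$ and a conformal diffeomorphism $F:\Omega_2\to\Omega_1$ with*

$$q_2=|F'|^2\,q_1\circ F,\qquad Lv=c_0\,|F'|^{(n-2)/2}\,v\circ F\quad(v\in X_1). \tag{9}$$

*The map $F$ is holomorphic or antiholomorphic if $n=2$, and a Möbius transformation if $n\ge3$.*

**Proof:** Let first $n=2$. By Theorem 4.2(ii), $\Phi$ is a $C^1$ diffeomorphism of Jordan curves, so it has a bi-Lipschitz extension $F_0:\overline\Omega_2\to\overline\Omega_1$. By (iv), the conductivities $(F_0)_*(e_2^2/c)$ and $e_1^2$ have the same Dirichlet-to-Neumann map. Hence (R2) gives a quasiconformal map $F$, possibly orientation reversing, with boundary values $\Phi$ and $F_*(e_2^2/c)=e_1^2$. Both conductivities are scalar, so $F$ is conformal and $e_2=c_0\,e_1\circ F$ with $c_0^2=c$. The first formula of (9) follows from $q_j=\Delta e_j/e_j$. The two sides of the second then solve the same Dirichlet problem.

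Now let $n\ge3$. We use only (ii) and the linear part of (i). After multiplying $L$ by a constant, we may therefore assume that $c=1$ and $\lambda,\rho>0$.

*Step 1: $\Phi$ is smooth and conformal.* Let $-J_j$ be the kernel, off the diagonal, of the Dirichlet-to-Neumann map of $A_j$. Uniformly as $|x-x'|\to0$,

$$J_j(x,x')=(c_n+o(1))\,|x-x'|^{-n},\qquad c_n>0.$$

For zero potential this holds because the map is a classical pseudodifferential operator with the principal symbol of $(-\Delta_\Gamma)^{1/2}$. The potential changes the kernel by $\int q(z)P_q(z,x)P_0(z,x')\,dz$, where the Poisson kernels satisfy $0\le P_q\le P_0\le C|z-x|^{1-n}$. This change is $O(|x-x'|^{2-n})$.

Apply (i) and (ii) to pairs of smooth boundary functions with disjoint supports. We find

$$J_2(y,y')=\rho(y)\rho(y')J_1(\Phi(y),\Phi(y'))\quad\text{a.e.}$$

With $s=\rho^{2/n}$, and since $\Phi$ is continuous, it follows that $|\Phi(y)-\Phi(y')|=(s(y)+o(1))|y-y'|$ uniformly. So $\Phi$ is bi-Lipschitz and conformal, and smooth by (R3). Its Jacobian is $s^{n-1}=\lambda\rho$. Therefore

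$$\lambda=s^{(n-2)/2},\qquad \rho=s^{n/2}. \tag{10}$$

*Step 2: an asymptotic identity.* Let $t$ be the signed distance to $\Gamma_2$, positive inside, and let $\mathbf n=\nabla t$. Functions on $\Gamma_2$ are extended as constants along normals. Consider a smooth function $\omega$ and a smooth diffeomorphism $\Psi$ between neighbourhoods of $\Gamma_2$ and $\Gamma_1$ which extends $\Phi$ and preserves the inner side. We say that $(\Psi,\omega)$ has *order* $k$ if

$$\gamma:=\mathrm e^{-2\omega}D\Psi^{\mathsf T}D\Psi=I+t^kP+O(t^{k+1})$$

for a symmetric matrix field $P$ on $\Gamma_2$. A pair of order one is given by $\mathrm e^\omega=s$ and $\Psi(y+t\mathbf n)=\Phi(y)+t\,s(y)\,\mathbf n_1(\Phi(y))$, where $\mathbf n_1$ is the inner normal of $\Gamma_1$.

Fix a pair of order $k\in\{1,2\}$. For $v$ in the complexification of $X_1$ with smooth trace, put

$$z=Lv,\qquad \hat z=\mathrm e^{(n-2)\omega/2}\,v\circ\Psi.$$

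By the conformal transformation law of the Laplacian, $-\operatorname{div}(B\nabla\hat z)+\hat q\hat z=0$ in a collar $0<t<t_0$. Here $\hat q$ is bounded and

$$B=\sqrt{\det\gamma}\;\gamma^{-1}=I+t^k\big(\tfrac12(\operatorname{tr}P)I-P\big)+O(t^{k+1}).$$

By (i) and (10), $z=\hat z$ and $\partial z-\partial\hat z=\hat\kappa z$ on $\Gamma_2$, with a real continuous function $\hat\kappa$ independent of $v$.

Choose $v$ so that the common trace is $\chi\mathrm e^{i\tau\psi}$, where $\tau$ is large, $\chi$ and $\psi$ are real and smooth, and $p:=|\nabla_\Gamma\psi|>0$ on the support of $\chi$. Let $\beta(t)$ be a cutoff for the collar, equal to one near $t=0$. Test the equation for $z$ with $\beta\overline{\hat z}$ and that for $\overline{\hat z}$ with $\beta z$. Since $\int_{\Gamma_2}\bar z\,\partial z$ is real, subtraction gives

$$-\int_{\Gamma_2}\hat\kappa\chi^2=\int\beta\Big[(B-I)\nabla z\cdot\nabla\overline{\hat z}+(\hat q-q_2)z\overline{\hat z}\Big]+\int\big(zB\nabla\overline{\hat z}-\overline{\hat z}\,\nabla z\big)\cdot\nabla\beta. \tag{11}$$

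We compare $z$ and $\hat z$ with $z_0=\beta\chi\,\mathrm e^{\tau(i\psi-pt)}$. The phase $\Theta=i\psi-pt$ satisfies $\nabla\Theta\cdot\nabla\Theta=O(t)$, and $B-I=O(t)$. Hence $z_0$ solves both equations up to an error $O(\tau\mathrm e^{-\delta\tau t})$ with $\delta>0$. The remainder $r=z-z_0\in H_0^1(\Omega_2)$ satisfies, in $L_2$ norms,

$$\|\nabla r\|=O(\tau^{-1/2}),\qquad \|r\|+\|t\nabla r\|=o(\tau^{-1/2}). \tag{12}$$

Indeed, the first bound is the energy estimate combined with Hardy's inequality. Every weak limit of $\tau^{1/2}r$ in $H_0^1$ solves the homogeneous equation and so vanishes. Compact embedding then gives the bound for $\|r\|$, and testing with $t^2\bar r$ gives the bound for $\|t\nabla r\|$. The same argument, carried out in $\Omega_1$, proves (12) for $\hat z-z_0$ in the collar.

We have $\|z_0\|=O(\tau^{-1/2})$ and $\|t^k\nabla z_0\|=O(\tau^{1/2-k})$. So replacing $z$ and $\hat z$ by $z_0$ in (11) costs $o(\tau^{1-k})$. With $\theta=\nabla_\Gamma\psi/p$ we have $\nabla z_0=\tau p(i\theta-\mathbf n)z_0+O(\mathrm e^{-\delta\tau t})$. Put

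$$Z(\theta)=\operatorname{tr}P-P\mathbf n\cdot\mathbf n-P\theta\cdot\theta.$$

Integration in $t$ yields

$$-\int_{\Gamma_2}\hat\kappa\chi^2=\frac14\int_{\Gamma_2}(\tau p)^{1-k}Z(\theta)\chi^2+\int_{\Gamma_2}\int_0^{t_0}V\chi^2\mathrm e^{-2\tau pt}\,dt\,dS+o(\tau^{1-k}), \tag{13}$$

where $V$ is bounded and independent of $\chi$, $\psi$ and $\tau$.

*Step 3: there is a pair of order three.* If $k=1$, letting $\tau\to\infty$ in (13) gives $Z(\theta)=-4\hat\kappa$ for all unit tangent vectors $\theta$. If $k=2$, it gives $\hat\kappa=0$. In that case we multiply (13) by $\tau$ and subtract the identities for two phases $\psi$ and $\psi'$. In the limit,

$$\Big|\int_{\Gamma_2}\Big(\frac{Z(\theta)}p-\frac{Z(\theta')}{p'}\Big)\chi^2\Big|\le2\|V\|_\infty\int_{\Gamma_2}\Big|\frac1p-\frac1{p'}\Big|\chi^2.$$

Choose $p=p'=1$ at a given point and let $\chi$ concentrate there. We obtain $Z(\theta)=Z(\theta')$ at that point.

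In both cases $P\theta\cdot\theta$ is independent of the unit tangent vector $\theta$. Hence $P=\alpha I+\mathbf nY^{\mathsf T}+Y\mathbf n^{\mathsf T}$ with a smooth function $\alpha$ and a smooth vector field $Y$. The map $H=\mathrm{id}-t^{k+1}Y/(k+1)$ has derivative $I-t^kY\mathbf n^{\mathsf T}+O(t^{k+1})$. Therefore $(\Psi\circ H,\ \omega\circ H+t^k\alpha/2)$ has order $k+1$. Two applications give a pair of order three.

*Step 4: the Möbius transformation.* Take a pair of order three and put $\sigma=\mathrm e^{-\omega}$. Along $\Gamma_2$ the metric $\sigma^{-2}I$ has the same 2-jet as the flat metric $D\Psi^{\mathsf T}D\Psi$. Its Schouten tensor thus vanishes there, which means

$$\nabla^2\sigma=\ell I,\qquad \ell=\frac{|\nabla\sigma|^2}{2\sigma}\qquad\text{on }\Gamma_2.$$

Along $\Gamma_2$ we get $d\ell=\ell\,d\sigma/\sigma-\ell\,d\sigma/\sigma=0$, so $\ell$ is constant. If $\ell=0$, then $\nabla\sigma=0$ on $\Gamma_2$. If $\ell>0$, then $\nabla\sigma=\ell(y-y_0)$ and $\sigma=\ell|y-y_0|^2/2$ on $\Gamma_2$ for some $y_0\notin\Gamma_2$. In either case there is a dilation or an inversion $F_0$ with $1/|F_0'|=\sigma+O(t^2)$.

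The map $R=\Psi\circ F_0^{-1}$ satisfies $DR^{\mathsf T}DR=I$ up to terms of second order in the distance to $F_0(\Gamma_2)$. The Christoffel symbols $\partial_i\partial_jR\cdot\partial_lR$ therefore vanish on this connected hypersurface. So $D^2R=0$ there, and $R$ agrees there to first order with a rigid motion $R_0$. The Möbius transformation $F=R_0\circ F_0$ equals $\Phi$ on $\Gamma_2$ and preserves the inner side. By the Jordan–Brouwer theorem, $F(\Omega_2)=\Omega_1$.

Finally, the pair $(F,\log|F'|)$ has $\gamma=I$, so $\hat\kappa=0$ for it by Step 3. For this pair $\hat z$ is the Kelvin transform of $v$, and it solves $-\Delta\hat z+|F'|^2(q_1\circ F)\hat z=0$ in all of $\Omega_2$. Since $z$ and $\hat z$ have equal Cauchy data for every smooth trace, (R1) gives $q_2=|F'|^2q_1\circ F$. Uniqueness for the Dirichlet problem now gives the formula for $L$. □

**Remark 2:** Maps $F$ other than similarities do occur. Take the unit ball in $\mathbb R^3$, $f_1=1$, and in both systems the law $b(w,u)=-w/2-uw^3$ with $1\le u\le2$, truncated for large arguments. Let $F$ be a Möbius self-map of the ball. Then $w\mapsto|F'|^{1/2}w\circ F$ is an equivalence onto the system with $q_2=|F'|^2q_1\circ F$ and $f_2=|F'|^{5/2}$.

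We now apply Theorem 5.1 to observations with unknown inputs.

**THEOREM 5.2** *Let $A_j=-\Delta+q_j$, and let the first system satisfy (N). Suppose that for some nonempty open set $U\subset\Omega_1\cap\Omega_2$,*

$$\{w|_U:w\in\mathcal W_1^{ad}\}=\{w|_U:w\in\mathcal W_2^{ad}\}.$$

*Then $\Omega_1=\Omega_2$ and $q_1=q_2$. If in addition $f_1=f_2$, then $\mathcal W_1^{ad}=\mathcal W_2^{ad}$, and $M_1(t)=M_2(t)$ for all attainable boundary values $t$.*

**Proof:** By unique continuation, restriction to $U$ is injective on each affine hull. By compactness it is a homeomorphism of $\mathcal W_j^{ad}$ onto its image. So the rule $(Tw)|_U=w|_U$ defines an equivalence, and (9) gives

$$v(y)=c_0|F'(y)|^{(n-2)/2}\,v(F(y)),\qquad v\in X_1,\ y\in U.$$

Suppose that $F(y)\ne y$ for some $y\in U$. Then a nontrivial combination of the Dirichlet Green functions with poles $y$ and $F(y)$ has zero Cauchy data on $\Gamma_1$. By unique continuation it vanishes off the poles, which is impossible. Hence $F$ is the identity on $U$, and by analyticity everywhere. It follows that $\Omega_1=\Omega_2$, $q_1=q_2$ and $L=\mathrm{id}$.

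Thus $Tw=w+z$, where $z|_U=0$ and $A_1z=f_2-f_1$. If $f_1=f_2$, then $z=0$, so the sets of states and of fluxes coincide. Lemma 3.2, applied to characters, gives $m_1\pm D_1=m_2\pm D_2$ on every $I(x)$. □

**THEOREM 5.3** *Let $n\ge3$, let $A_j=-\Delta+q_j$, and let the first system satisfy (N). Equip $\mathcal W_j^{ad}$ with the distance of $L_2(U_j)$, where $U_j\subset\Omega_j$ is open and nonempty. If these two metric spaces are isometric, then there is a similarity $F$ with $F(\Omega_2)=\Omega_1$ and $q_2=|F'|^2q_1\circ F$, which maps $U_2$ onto $U_1$ up to a null set.*

**Proof:** By unique continuation, $L_2(U_j)$ induces an inner product on $X_j$. An isometry between subsets of inner product spaces extends to an affine isometry of their affine hulls. On the compact sets $\mathcal W_j^{ad}$ the $L_2(U_j)$ topology equals the uniform one, so this extension is an equivalence. By (9),

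$$\int_{U_1}vv'\,dx=\int_{F(U_2)}c_0^2\,\big(|F'|\circ F^{-1}\big)^{-2}\,vv'\,dx,\qquad v,v'\in X_1.$$

The space $X_1$ is dense among the $H^1$ solutions. By (R1) the two weights, extended by zero, agree a.e. Hence $F(U_2)=U_1$ up to a null set, and $|F'|=|c_0|$ on $U_2$. A Möbius transformation with constant stretching factor on an open set is a similarity. □

## 6. Concluding remarks

By Lemma 3.1 the state set depends on $b$ only through the intervals $M(t)$ at attainable values $t$. Thus, for a known source term, Theorem 5.2 recovers all the information about the law that the state set contains. The source term itself cannot be recovered from $U$, since adding $Az$ to $f$, with $z\in C_c^\infty(\Omega\setminus\overline U)$, leaves the observations unchanged.

Theorem 4.1 shows that (N) cannot be dropped from Theorems 4.2 and 5.1. We have not classified systems that are linear at some boundary points and nonlinear at others, and we do not know whether Theorem 5.2 holds for linear laws. Our results use the entire state set. Stability, and hence recovery from finitely many states, remains to be studied.
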